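# Learning Multi-Attribute Differential Graphs at the Minimax Signal Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian graphical models share $p$ nodes with $m$ attributes each. From $n$ samples of each model, we wish to find the $m\times m$ blocks in which their precision matrices differ. We assume only that the covariance eigenvalues are bounded above and below, and that the differences involve at most $r$ nodes. For $n\gtrsim r(m+\ln p)$, we show that exact recovery is possible if and only if the squared Frobenius norms of the nonzero blocks are at least of order $(m\sqrt{\ln p}+\ln p)/n$. A polynomial-time algorithm attains this level without an irrepresentability condition. Neither requirement involves the number $s$ of nonzero blocks. The existing guarantee for penalized D-trace estimators needs $n\gtrsim s^2m^2\ln p$ and squared norms of order $s^2m^2\ln p/n$. For large $m$, our algorithm finds edges whose blocks no method can estimate. A second lower bound shows that the threshold deteriorates when $n$ falls well below $rm$.

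## I. Introduction

In a Gaussian graphical model, zeros of the precision matrix express conditional independence. In the multi-attribute version [3], each node of $V=[p]$ carries a vector in $\mathbb R^m$, and edges correspond to nonzero $m\times m$ blocks. When two populations have precision matrices $\Omega_x$ and $\Omega_y$, the nonzero blocks of $\Delta=\Omega_y-\Omega_x$ form their differential graph. This graph can be sparse even when both precision matrices are dense.

Tugnait [1, Theorem 1] analyzes the D-trace loss with group lasso, log-sum and SCAD penalties, under an irrepresentability condition. Suppose that $\Delta$ has $s$ nonzero blocks. Even if the auxiliary matrix norms in that theorem are treated as constants, it requires $n\gtrsim s^2m^2\ln p$. Its bound on the squared blockwise error is then of order $s^2m^2\ln p/n$, and exact recovery requires squared block norms of the same order. This paper determines the signal level that the problem itself requires, and attains it efficiently.

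### A. Related Work

For $m=1$, direct estimators of $\Delta$ were developed in [4]–[6]. Xu and Gu [7] prove an oracle property for non-convex penalties without irrepresentability, under $\ell_1$-type bounds on the model. Cai and Zhang [8, Theorem 4.1] obtain squared Frobenius error $O(s\ln p/n)$ for $n\gtrsim s\ln p$, assuming bounded eigenvalues and bounded $\|\Delta\|_F$. Debiased D-trace inference is studied in [9]. Block-valued differences are treated in [1], [2], [10]. In those three papers, recovery is deduced from accurate estimation of the blocks, which costs at least $m^2/n$ in squared norm.

Detecting a vector can be easier than estimating it. This is well understood for group selection in Gaussian sequence models [11], [12] and for covariance testing [13], [14]. There, each group is observed directly. In our problem, each block of the covariance difference mixes all the blocks of $\Delta$ through unknown dense matrices.

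We borrow several ideas. Estimating a squared norm by products of independent quantities is standard in testing [13], [14]. Alternating selection and pruning comes from greedy sparse regression [15], [16]. The set of nodes responsible for a two-sample difference is studied in [17] as the minimal seed set. Our lower bounds use the second-moment method [18].

### B. Our Contributions

Theorem 1 gives a polynomial-time estimator with the guarantees below. The last two rows assume the signal condition; the theorem also covers arbitrarily weak blocks.

| | [1, Theorem 1], at best | Theorem 1 |
|---|---|---|
| Irrepresentability | required | not required |
| Sample size | $s^2m^2\ln p$ | $r(m+\ln p)$ |
| Squared block norm for recovery | $s^2m^2\ln p/n$ | $(m\sqrt{\ln p}+\ln p)/n$ |
| Squared blockwise error | $s^2m^2\ln p/n$ | $(m^2+\ln p)/n$ |
| Squared Frobenius error | $s^3m^2\ln p/n$ | $(sm^2+\ln p)/n$ |

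Here $r$ may be taken to be the number of nodes involved in a change, so that $\sqrt s\le r\le s$.

Theorem 2 shows that the signal level is optimal. It also shows that the sample size is sharp in the regime described in Remark 2. Theorem 3 explains why we change the estimator: under the convexity condition of [1], the penalized estimators can fail at signal level $m^2/n$ for every tuning parameter.

### C. Outline and Notation

Sec. II introduces the model, Sec. III the algorithm, and Sec. IV the results. Proofs are in Appendices A and B.

We write $\|\cdot\|$ for the spectral norm and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For $A\in\mathbb R^{mp\times mp}$:

- $A^e$ or $A^{(kl)}$ is the block indexed by the ordered pair $e=(k,l)$.
- $A_T$, for $T\subseteq V\times V$, is $A$ with the blocks outside $T$ set to zero.
- $A_{U,W}$ is the submatrix with block rows $U$ and block columns $W$.
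- $A^{[U]}$ is $(A_{U,U})^{-1}$ padded with zeros to size $mp\times mp$, and $A^{[\emptyset]}=0$.

The symmetric difference of sets is denoted by $\triangle$.

## II. D-Trace Loss on a Set of Nodes

We observe independent samples of sizes $n_x,n_y$ from $\mathcal N(0,\Sigma_x)$ and $\mathcal N(0,\Sigma_y)$, and put $n=\min(n_x,n_y)$. Let
$$S=\{e:\Delta^e\ne0\},\qquad s=|S|,\qquad R=\{k:(k,l)\in S\text{ for some }l\}.$$
Diagonal blocks are included in $S$. Our assumptions are
$$K^{-1}I\preceq\Sigma_x,\Sigma_y\preceq KI,\qquad |R|\le r,\tag{1}$$
where $K\ge1$ and $r$ is a positive integer.

The population D-trace loss is
$$\mathcal L(A)=\tfrac12\langle A,\Sigma_xA\Sigma_y\rangle-\langle A,\Sigma_x-\Sigma_y\rangle.$$
It is minimized at $\Delta$, because $\Sigma_x\Delta\Sigma_y=\Sigma_x-\Sigma_y$. For $U\subseteq V$, define
$$D(U)=\Sigma_y^{[U]}-\Sigma_x^{[U]},\qquad G(U)=(I-\Sigma_x\Sigma_x^{[U]})(\Sigma_x-\Sigma_y).$$
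The matrix $D(U)$ minimizes $\mathcal L$ among matrices supported on $U\times U$. The matrix $-G(U)$ is the gradient of $\mathcal L$ at its minimizer among matrices supported on $U\times V$. We use $G$ to add nodes and $D$ to remove them.

## III. Optimization

### A. Cross-Product Statistics

Let $N=\lfloor n/4\rfloor$. Take four disjoint batches of size $N$ from the $x$-sample and two from the $y$-sample. Call their uncentered sample covariances $\hat\Sigma_{x,i}$, $\check\Sigma_{x,i}$ and $\hat\Sigma_{y,i}$, for $i=1,2$. Set
$$\hat D_i(U)=\frac{N-m|U|-1}{N}\Big(\hat\Sigma_{y,i}^{[U]}-\hat\Sigma_{x,i}^{[U]}\Big),$$
$$\hat G_i(U)=\Big(I-\check\Sigma_{x,i}\check\Sigma_{x,i}^{[U]}\Big)\big(\hat\Sigma_{x,i}-\hat\Sigma_{y,i}\big),$$
and $\hat D=(\hat D_1+\hat D_2)/2$. For $M\in\{D,G\}$, we estimate $\|M(U)^e\|_F^2$ by
$$z_e^M(U)=\langle\hat M_1(U)^e,\hat M_2(U)^e\rangle.$$
Squaring a single estimate would add an unknown bias of order $m^2/n$. The independent factors avoid it.

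### B. Forward–Backward Selection

Given an array $z$ and a threshold $\lambda>0$, assign node $k$ the score
$$\sigma_k=\sum_l z_{kl}\mathbf 1\{z_{kl}>\lambda\}.$$
Let $\operatorname{Top}(z)$ consist of the $r$ nodes with the largest positive scores, with ties broken arbitrarily. If fewer than $r$ scores are positive, take just those nodes.

**Algorithm 1** (parameters $r,\lambda,q,J$).

1. Set $U=\emptyset$.
2. Perform $J$ rounds. In each round:
   - repeat $q$ times the update $U\leftarrow U\cup\operatorname{Top}(z^G(U))$;
   - then set $U\leftarrow\operatorname{Top}(z^D(U))$.
3. Return $\hat S=\{e:z_e^D(U)>\lambda\}$ and $\hat\Delta=\hat D(U)_{\hat S}$.

The same six batches are used in every step. The output is symmetric and has block support $\hat S$.

### C. Computational Complexity and Tuning

We take
$$q=\lceil16K^4\ln(624K^8)\rceil,\qquad J=\big\lceil\log_2\big(2r(1+mK^2/\lambda)\big)\big\rceil.\tag{2}$$
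In the setting of Theorem 1, each update costs $O(nm^2p^2)$ arithmetic operations, and for fixed $K$ there are $O(\ln n)$ updates. One may let $r$ be the largest integer allowed by (3) below. The algorithm then needs no information about the model other than $K$.

## IV. Theoretical Analysis

Let $p\ge2$ and $\tau\ge1$, and define
$$L=\tau\ln p,\qquad \eta=\frac{m\sqrt L+L}{n}.$$

**Theorem 1.** There are constants $C,C_1,C_2,C_3$, depending only on $K$, with the following property. Assume (1) and
$$n\ge C_1r(m+L).\tag{3}$$
Run Algorithm 1 with $\lambda=C_2\eta$ and (2). Let
$$w=\big|\{e\in S:\|\Delta^e\|_F^2<16K^4\lambda\}\big|$$
be the number of weak blocks. With probability at least $1-p^{-\tau}$, all of the following hold.

(i) $\max_e\|(\hat\Delta-\Delta)^e\|_F^2\le C\big[(m^2+L)/n+w\eta\big]$.

(ii) $|\hat S\triangle S|\le Cw$.

(iii) $\|\hat\Delta-\Delta\|_F^2\le C\big[(sm^2+L)/n+w\eta\big]$.

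(iv) If $\|\Delta^e\|_F^2\ge16K^4C_2\eta$ for all $e\in S$, then $\hat S=S$.

(v) Let $\bar s\ge w$, for example $\bar s=s$. If the threshold in step 3 is raised to $C_3(1+\bar s)\eta$, the resulting estimate satisfies $\hat\Delta_{S^c}=0$ and
$$\max_e\|(\hat\Delta-\Delta)^e\|_F^2\le C\big[m^2/n+(1+\bar s)\eta\big].$$

*Remark 1 (Comparison).* Without any signal condition, (iii) gives $O(s(m^2+L)/n)$ for $s\ge1$. Part (v) with $\bar s=s$ excludes false edges, as in [1, Theorem 1(ii)], and improves the squared blockwise bound there by a factor of order at least $s$. Our eigenvalue bounds take the place of the irrepresentability condition and the block-norm constants of [1].

The theorem allows $s=r^2$, so the number $sm^2$ of nonzero parameters can be of order $n^2$. Restricted eigenvalue conditions of order $s$ can then fail. Indeed, for $n_x=n_y=n$, the sample D-trace Hessian is singular on every pattern with more than $n/m$ blocks in one row.

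For the lower bounds, take $n_x=n_y=n$. Let $\mathcal P(r,\beta)$ be the class of models that satisfy (1) and have $\|\Delta^e\|_F\ge\beta$ for all $e\in S$.

**Theorem 2.** Let $K\ge3$, $p\ge9$ and $2\le r\le p$. There is an absolute constant $c>0$ such that, in cases (i) and (ii), every estimator has $\sup_{\mathcal P(r,\beta)}P(\hat S\ne S)\ge1/2$.

(i) $n\ge m+\ln p$ and
$$\beta^2\le\frac{m\sqrt{\ln p}+\ln p}{16n}.$$

(ii) $r\ge100$, $n\ge m\sqrt r$ and
$$\beta^2\le c\min\Big\{m,\ \frac{rm}{n}\cdot\frac{m\sqrt{\ln r}+\ln r}{n}\Big\}.$$

(iii) Moreover, let $0<\beta^2\le m/8$. There is a prior on models in $\mathcal P(2,\beta)$ with $S=\{(1,2),(2,1)\}$ and $\|\Delta^{(12)}\|_F=\beta$, under which every statistic $H$ with $\|H\|_F\le1$ satisfies
$$\mathbb E\langle H,\Delta^{(12)}\rangle/\beta\le\sqrt{2n}\,\beta/m.$$

*Remark 2 (Optimality).* Let $\beta_*$ be the infimum of those $\beta$ for which some estimator recovers $S$ with probability at least $3/4$ throughout $\mathcal P(r,\beta)$. In the setting of Theorem 2, with $K$ fixed and (3) holding for $\tau=1$, the two theorems give
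$$\beta_*^2\asymp\frac{m\sqrt{\ln p}+\ln p}{n}.\tag{4}$$

Now suppose that $r\ge100$, $m\ge\ln p$, $\ln p\asymp\ln r$ and $n\ge m\sqrt r$. Then $m/\eta\ge\sqrt r/2\ge rm/(2n)$, so Theorem 2(ii) gives $\beta_*^2\gtrsim(rm/n)\eta$. In this regime, (4) holds if and only if $n\gtrsim rm$, which is the order of (3).

*Remark 3 (Recovery without estimation).* At the level (4), Theorem 2(iii) bounds the expected cosine between any estimate and the true block by a quantity that tends to zero when $m/\sqrt{\ln p}\to\infty$. Algorithm 1 still finds the graph exactly.

The term $m^2/n$ in Theorem 1(i) is also necessary. An estimate with cosine $\gamma$ has squared error at least $\beta^2(1-\gamma)/2$. Taking $\beta^2=m^2/(8n)$ gives expected squared error at least $m^2/(32n)$.

Finally, let $\hat{\mathcal L}$ be the D-trace loss formed from the full sample covariances. The objective in [1] is
$$\hat{\mathcal L}(A)+\sum_e\rho(\|A^e\|_F).\tag{5}$$
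Each penalty considered there has $\rho'(0+)=\lambda_0>0$ and $\rho'(t)\ge\max(0,\lambda_0-\mu t)$, where $\mu$ measures its non-convexity.

**Theorem 3.** Let $p\ge4$, and let $m$ and $n/m$ exceed a sufficiently large absolute constant. There is a model with $K=16$, $S=\{(1,2),(2,1)\}$ and $\|\Delta^{(12)}\|_F^2=m^2/n$ for which the following holds with probability at least $3/4$. For every $\lambda_0>0$ and every such penalty with $\mu\le63/64$, no nonzero stationary point of (5) vanishes outside $S$.

In this model, the convexity condition of [1, Theorem 2] implies $\mu\le63/64$. Algorithm 1 succeeds on the same model under (3), once $m$ exceeds a constant multiple of $\sqrt L$.

## V. Conclusions

With bounded eigenvalues and $n\gtrsim r(m+\ln p)$, the minimax signal level for recovering a multi-attribute differential graph is (4), and it is attained in polynomial time. The results are theoretical: the constants are large and we report no experiments. We have not determined the threshold for $n\ll rm$, whether the term $r\ln p$ in (3) is needed when $m<\ln p$, or the best dependence on $w$ in Theorem 1(i).

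## Appendix A. Technical Lemmas and Proof of Theorem 1

In this appendix, $C$ depends only on $K$ and may change from line to line. Define
$$\Sigma_{x|U}=\Sigma_x-\Sigma_x\Sigma_x^{[U]}\Sigma_x,\qquad \Psi(U)=\langle\Delta,\Sigma_{x|U}\Delta\Sigma_y\rangle,$$
$$E(U)=\|\Delta_{U^c\times V}\|_F^2,\qquad h(U)=|U\triangle R|.$$

**Lemma 1.** For $U\subseteq V$ and $A\subseteq U^c$:

(a) $K^{-2}E(U)\le\Psi(U)\le K^2E(U)$.

(b) $\|G(U)_{S\cap(U^c\times V)}\|_F^2\ge K^{-2}\Psi(U)$.

(c) $\|G(U)_{A\times V}\|_F^2\le K^2[\Psi(U)-\Psi(U\cup A)]$.

(d) $\|D(U)-\Delta\|_F^2\le2K^4E(U)$.

*Proof.* The conditional covariance $\Sigma_{x|U}$ equals $\Omega_x^{[U^c]}$. It vanishes outside $U^c\times U^c$ and has eigenvalues in $[1/K,K]$ there. This gives (a).

Next, $G(U)=\Sigma_{x|U}\Delta\Sigma_y$. With $T=S\cap(U^c\times V)$,
$$\Psi(U)=\langle\Delta_T,G(U)_T\rangle\le\sqrt{E(U)}\,\|G(U)_T\|_F,$$
so (b) follows from (a).

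Put $B=G(U)_{A,V}$. Conditioning further on the nodes in $A$ gives
$$\Psi(U)-\Psi(U\cup A)=\operatorname{tr}\Big(\Omega_yB^\top\big[(\Sigma_{x|U})_{A,A}\big]^{-1}B\Big)\ge K^{-2}\|B\|_F^2,$$
which is (c).

Finally, $\Sigma_xD(U)\Sigma_y$ and $\Sigma_x\Delta\Sigma_y$ agree on $U\times U$. Hence $D(U)$ is the projection of $\Delta$ onto the matrices supported there, in the inner product $\langle X,\Sigma_xY\Sigma_y\rangle$. Comparing norms and using the symmetry of $\Delta$,
$$\|D(U)-\Delta\|_F^2\le K^4\|\Delta-\Delta_{U\times U}\|_F^2\le2K^4E(U).\qquad\blacksquare$$

Call a random vector or matrix $\Xi$ *$v$-sub-Gaussian* if $\mathbb Ee^{\langle H,\Xi\rangle}\le e^{v\|H\|_F^2/2}$ for every fixed $H$. We use two standard facts.

**(F1)** If $f$ is $a$-Lipschitz in Frobenius norm and $Z$ is standard Gaussian, then $f(Z)-\mathbb Ef(Z)$ is $a^2$-sub-Gaussian [19, Theorem 5.5].

**(F2)** Let $Z$ be an $N\times d$ standard Gaussian matrix, with $d\le N$. Each of the events $\sigma_{\max}(Z)>\sqrt N+\sqrt d+t$ and $\sigma_{\min}(Z)<\sqrt N-\sqrt d-t$ has probability at most $e^{-t^2/2}$ [20, Theorem II.13].

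**Lemma 2.** Let $\xi_1,\xi_2\in\mathbb R^d$ be independent and $v$-sub-Gaussian. Fix $a\in\mathbb R^d$ and $t>0$. With probability at least $1-4e^{-t}$,
$$\big|\langle a+\xi_1,a+\xi_2\rangle-\|a\|^2\big|\le\tfrac14\|a\|^2+2v\sqrt{dt}+8vt.$$
Also, $\|\xi_1\|^2\le2vd+4vt$ with probability at least $1-e^{-t}$.

*Proof.* Outside an event of probability $2e^{-t}$,
$$|\langle a,\xi_1+\xi_2\rangle|\le2\|a\|\sqrt{vt}\le\|a\|^2/4+4vt.$$
Let $g$ be an independent standard Gaussian vector. For $\theta^2v^2\le1/2$,
$$\mathbb Ee^{\theta\langle\xi_1,\xi_2\rangle}\le\mathbb Ee^{\theta^2v\|\xi_1\|^2/2}=\mathbb Ee^{\theta\sqrt v\langle g,\xi_1\rangle}\le(1-\theta^2v^2)^{-d/2}\le e^{d\theta^2v^2}.$$
Chernoff's bound with $|\theta|v=\min(1/2,\sqrt{t/d})$ gives $|\langle\xi_1,\xi_2\rangle|\le2v\sqrt{dt}+4vt$, except with probability $2e^{-t}$. Taking $\theta^2v^2=1/2$ in the second expectation and applying Markov's inequality proves the last claim. $\blacksquare$

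Call $(M,U,T)$ *admissible* if $|U|\le(q+1)r$ and one of the following holds:

- $M=D$ and $T\subseteq U\times U$;
- $M=G$ and $T\subseteq A\times V$ for some $A\subseteq U^c$ with $|A|\le r$.

The noise bound in the next lemma depends on $U$ only through $h(U)$. It therefore shrinks as the algorithm approaches $R$, which is what permits reuse of the data.

**Lemma 3.** Suppose $C_1$ is large enough, and let $\nu=C_0\eta$ for a suitable $C_0=C_0(K)$. With probability at least $1-p^{-\tau}$, every admissible triple satisfies
$$\tfrac12\|M(U)_T\|_F^2-\nu(|T|+h(U))\le\sum_{e\in T}z_e^M(U)\le2\|M(U)_T\|_F^2+\nu(|T|+h(U)).\tag{6}$$
On the same event, every admissible $(D,U,T)$ satisfies
$$\|(\hat D(U)-D(U))_T\|_F^2\le C\big[m^2|T|+L(|T|+h(U))\big]/n,\tag{7}$$
$$\|(\hat D(U)-D(U))_S\|_F^2\le C\big[m^2s+L(1+h(U))\big]/n.\tag{8}$$

*Proof.* We construct sub-Gaussian surrogates that equal the statistics on a single event. All concentration bounds are applied to the surrogates, without conditioning on that event.

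*Step 1: truncation.* Consider one batch, with data matrix $X\in\mathbb R^{N\times mp}$ and population covariance $\Sigma$. Let $1\le|W|\le(q+2)r$ and $d=m|W|$, and let $X_W$ contain the columns belonging to $W$. Choose $F$ with $FF^\top=\Sigma_{W,W}$. Then $Z=X_WF^{-\top}$ is standard Gaussian, and its singular values do not depend on the choice of $F$.

Let $\mathcal A$ be the event that all singular values of $Z/\sqrt N$ lie in $[0.98,1.02]$, for all six batches and all such $W$. For large $C_1$ we have $d\le10^{-4}N$, and (F2) gives
$$P(\mathcal A^c)\le12p^{(q+2)r}e^{-N/20000}\le p^{-\tau}/2.$$

Let $\bar Z$ be the Frobenius projection of $Z/\sqrt N$ onto the spectral-norm ball of radius $1.02$. Let $Q$ be the projection of $\bar Z^\top\bar Z$ onto the symmetric matrices with spectrum in $[0.98^2,1.02^2]$. On $\mathcal A$, we have $\bar Z=Z/\sqrt N$ and $Q=Z^\top Z/N$.

Projections onto convex sets are nonexpansive, so $Q$ and $Q^{-1}$ are $C/\sqrt N$-Lipschitz functions of $Z$. For orthogonal $O$, replacing $Z$ by $ZO$ replaces $Q$ by $O^\top QO$. Thus $\mathbb EQ$ and $\mathbb EQ^{-1}$ are multiples of $I$, with factors depending only on $(N,d)$.

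*Step 2: the statistic $\hat D_i$.* Take $W=U$, and replace each inverse sample covariance by $F^{-\top}Q^{-1}F^{-1}$. By (F1), the resulting surrogate is $c_DD(U)+\Xi_i$, where $\Xi_i$ is $C/n$-sub-Gaussian and
$$c_D=\frac{N-d-1}{N}\,\mathbb E[Q^{-1}]_{11}\in[0.95,1.05].$$
The variable $[(Z^\top Z/N)^{-1}]_{11}$ has the law of $N/\chi^2_{N-d+1}$. It has mean $N/(N-d-1)$ and bounded second moment. It differs from $[Q^{-1}]_{11}$ with probability at most $2e^{-N/20000}$. By Cauchy–Schwarz,
$$(c_D-1)^2\le Ce^{-N/20000}\le C/n.\tag{9}$$

*Step 3: the statistic $\hat G_i$.* Let $A$ be the set of rows occurring in $T$, and take $W=U\cup A$, with $U$ listed first. Dropping the index $i$,
$$\hat G(U)_{A,V}=\hat B\,(\hat\Sigma_x-\hat\Sigma_y)_{W,V},\qquad \hat B=\big[-(\check\Sigma_x)_{A,U}((\check\Sigma_x)_{U,U})^{-1},\ I\big].$$
Let $B$ be the population version of $\hat B$.

For the batch defining $\check\Sigma_x$, choose $F$ block lower triangular and replace $(\check\Sigma_x)_{W,W}$ by $FQF^\top$. This replaces $\hat B$ by
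$$\tilde B=B-\big[F_{22}Q_{21}Q_{11}^{-1}F_{11}^{-1},\ 0\big].$$
If $U=\emptyset$, simply $\tilde B=B=I$. The correction changes sign under $O=\operatorname{diag}(I,-I)$, so it has mean zero. It is also bounded in spectral norm and $C/\sqrt N$-Lipschitz. Hence $\|\tilde B\|\le C$, and $\tilde B-B$ is $C/n$-sub-Gaussian.

For each of the other two batches, Gaussian regression gives $X=ZF^{-1}\Sigma_{W,V}+Y$. Here $Y$ is independent of $Z$ and has independent centered Gaussian rows with covariance at most $KI$. Replace $\hat\Sigma_{W,V}$ by
$$FQF^{-1}\Sigma_{W,V}+F\bar Z^\top Y/\sqrt N.$$
Its mean is $c_G\Sigma_{W,V}$, where $c_G=\mathbb E[Q]_{11}\in[0.95,1.05]$ is the same for both populations. Given $Z$, the second term is $C/n$-sub-Gaussian, and (F1) applies to the first. The difference of the two replacements is therefore $c_G(\Sigma_x-\Sigma_y)_{W,V}+\Xi$, with $\Xi$ being $C/n$-sub-Gaussian and independent of $\tilde B$.

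The surrogate for $\hat G(U)_{A,V}$ is now
$$c_GG(U)_{A,V}+\tilde B\,\Xi+c_G(\tilde B-B)(\Sigma_x-\Sigma_y)_{W,V}.$$
Conditioning first on $\tilde B$ shows that the sum of the last two terms is $C/n$-sub-Gaussian.

*Step 4: union bound.* The surrogates for $i=1,2$ are independent and have the same mean. The case $T=\emptyset$ is trivial. For $j=|T|\ge1$ and $h=h(U)$, apply Lemma 2 in dimension $m^2j$ with $t=10L(j+h)$. Since
$$m\sqrt{jt}+t\le10(j+h)n\eta,$$
we obtain (6) for the surrogates.

The last part of Lemma 2, together with (9) and $\|D(U)^e\|_F^2\le mK^2$, gives (7). For (8), use $T=S\cap(U\times U)$ and $t=10L(1+h)$.

At most $p^{2j+h}$ pairs $(U,T)$ have given values of $(j,h)$. The total failure probability for the surrogates is thus at most
$$10\sum_{j\ge1,\ h\ge0}p^{2j+h}e^{-10L(j+h)}\le11p^{-8\tau}\le p^{-\tau}/2.$$
On $\mathcal A$, the surrogates equal the statistics. $\blacksquare$

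From now on we work on the event of Lemma 3. Set $C_2=10^5K^{12}C_0$, so that $\varepsilon:=\nu/\lambda=10^{-5}K^{-12}$. For an admissible triple, write
$$z^+(T)=\sum_{e\in T}z_e^M(U)\mathbf 1\{z_e^M(U)>\lambda\}.$$
Then
$$\tfrac12\|M(U)_T\|_F^2-2\lambda|T|-\nu h(U)\le z^+(T)\le4\|M(U)_T\|_F^2+2\nu h(U).\tag{10}$$
The lower bound follows from (6) and $z\mathbf 1\{z>\lambda\}\ge z-\lambda$. For the upper bound, apply (6) to $T'=\{e\in T:z_e^M(U)>\lambda\}$ and use $\nu|T'|\le z^+(T)/2$.

The definition of $w$ also gives
$$\lambda|T|\le\lambda w+\|\Delta_T\|_F^2/(16K^4)\qquad\text{for }T\subseteq S.\tag{11}$$

**Lemma 4.** Let $\Phi(U)=E(U)+\lambda h(U)$. If a round of Algorithm 1 starts at $U$ with $|U|\le r$ and ends at $U'$, then
$$\Phi(U')\le\tfrac12\Phi(U)+1281K^8\lambda w.$$

*Proof.* Write $\sigma(A)=\sum_{k\in A}\sigma_k$ and $\Phi_0=\Phi(U)$.

*Forward steps.* Let $U=U_0,\dots,U_q$ be the successive sets, and put $\Psi_i=\Psi(U_i)$ and $h_i=h(U_i)$. Let $A_i$ be the set added to $U_i$. Every positive score exceeds $\lambda$, so (10) and Lemma 1(c) give
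$$\lambda|A_i|\le\sigma(A_i)\le4K^2(\Psi_i-\Psi_{i+1})+2\nu h_i.\tag{12}$$
The set $A_i$ maximizes $\sigma$ among sets of at most $r$ nodes. Apply (10), (11) and Lemma 1(a,b) to $T=S\cap(U_i^c\times V)$, whose rows are $R\setminus U_i$. This yields
$$\sigma(A_i)\ge\sigma(R\setminus U_i)\ge\frac{\Psi_i}{4K^2}-2\lambda w-\nu h_i.\tag{13}$$

By (12),
$$\lambda h_{i+1}\le(1+2\varepsilon)\lambda h_i+4K^2(\Psi_i-\Psi_{i+1}).$$
The differences $\Psi_i-\Psi_{i+1}$ are nonnegative. Also $q\le129K^5$, so $(1+2\varepsilon)^q\le2$. Consequently,
$$\lambda h_i\le2(\lambda h_0+4K^2\Psi_0)\le8K^4\Phi_0\qquad(0\le i\le q).\tag{14}$$
Combining (12) and (13),
$$\Psi_{i+1}\le\Big(1-\frac1{16K^4}\Big)\Psi_i+\frac{2\lambda w+3\nu h_i}{4K^2}.$$
Iterating, and using (14) and Lemma 1(a), gives
$$E(U_q)\le\big(K^4e^{-q/(16K^4)}+96K^8\varepsilon\big)\Phi_0+8K^4\lambda w.\tag{15}$$

*Backward step.* For any $W$ with $|W|\le(q+1)r$, put $\delta=2K^4E(W)$ and $h=h(W)$, and use the array $z^D(W)$. By (10) and Lemma 1(d),
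$$z^+((W\times W)\setminus S)\le4\delta+2\nu h.\tag{16}$$
For $T\subseteq S\cap(W\times W)$, we have $\|D(W)_T\|_F^2\ge\frac12\|\Delta_T\|_F^2-\delta$. Thus (10) and (11) give
$$\|\Delta_T\|_F^2\le8z^+(T)+4\delta+16\lambda w+8\nu h.\tag{17}$$

Now take $W=U_q$. Let $A_+=U'\setminus R$ be the false nodes that are kept, and $A_-=(W\cap R)\setminus U'$ the true nodes that are dropped. By (16),
$$\lambda|A_+|\le\sigma(A_+)\le4\delta+2\nu h.$$
We claim that $\sigma(A_-)\le\sigma(A_+)$. If $|U'|<r$, every dropped node has score zero. If $|U'|=r$, then $|A_-|\le r-|U'\cap R|=|A_+|$, and each dropped score is at most each retained score. This proves the claim.

Apply (17) to $T=S\cap(A_-\times W)$. Since $\|\Delta-\Delta_{W\times W}\|_F^2\le\delta$,
$$E(U')\le\|\Delta_T\|_F^2+\delta\le37\delta+16\lambda w+24\nu h.$$
Each node of $R\setminus U'$ has a nonzero block in its row, so (11) gives $\lambda|R\setminus U'|\le\lambda w+E(U')$. Hence
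$$\Phi(U')\le78\delta+33\lambda w+50\nu h.$$
Substituting (14) and (15),
$$\Phi(U')\le\big(156K^8e^{-q/(16K^4)}+15376K^{12}\varepsilon\big)\Phi_0+1281K^8\lambda w.$$
Each term in parentheses is at most $1/4$. $\blacksquare$

**Proof of Theorem 1.** The matrix $\Delta$ has rank at most $rm$ and spectral norm at most $K$. So $\Phi(\emptyset)\le r(mK^2+\lambda)$. By Lemma 4 and (2), the final set $U$ satisfies
$$\Phi(U)\le\lambda/2+2562K^8\lambda w.$$
If $w=0$, the integer $h(U)$ must be zero, so $U=R$ and $\Phi(U)=0$. In all cases, therefore,
$$E(U)+\lambda h(U)+\|D(U)-\Delta\|_F^2\le C\lambda w.\tag{18}$$

Use (16) and (17) with $W=U$. The first gives $|\hat S\setminus S|\le Cw$. In the second, take $T=(S\cap(U\times U))\setminus\hat S$, for which $z^+(T)=0$. Adding the blocks outside $U\times U$ gives
$$\|\Delta_{S\setminus\hat S}\|_F^2\le C\lambda w.$$
By (11), $|S\setminus\hat S|\le Cw$. This proves (ii), and (iv) is the case $w=0$.

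Next,
$$\hat\Delta-\Delta=(\hat D(U)-D(U))_{\hat S}+(D(U)-\Delta)_{\hat S}-\Delta_{S\setminus\hat S}.$$
The last two terms have squared Frobenius norm at most $Cw\eta$. For the first, applying (7) to single blocks proves (i). Applying (8) on $S$ and (7) on $\hat S\setminus S$, and using $w\le s$, proves (iii).

For (v), let $\lambda'=C_3(1+\bar s)\eta$. By (6) and (18), every $e\notin S$ has $z_e^D(U)\le C(1+w)\eta$. For large $C_3$, no such block is selected. An unselected $e\in U\times U$ has
$$\|D(U)^e\|_F^2\le2\lambda'+2\nu(1+h(U))$$
by (6). Together with (18), this shows that every unselected block, inside or outside $U\times U$, has $\|\Delta^e\|_F^2\le C\lambda'$. The selected blocks are controlled by (7) and (18). $\blacksquare$

## Appendix B. Proofs of Theorems 2 and 3

Theorem 2(ii) needs the exact constant in the following inequality. The case of a scalar matrix follows from the classical trace moments; see [21]. We prove the general case for completeness.

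**Lemma 5.** If $O$ is a Haar-distributed $d\times d$ orthogonal matrix, then for every $H$,
$$\mathbb Ee^{\langle H,O\rangle}\le e^{\|H\|_F^2/(2d)}.$$

*Proof.* The matrix $\mathbb EO^{\otimes j}$ is the orthogonal projection onto the invariant tensors. By the first fundamental theorem for the orthogonal group [22, Ch. 5], these are spanned by tensors indexed by the pairings of $j$ points. So $\mathbb E(\operatorname{tr}O)^j$ vanishes for odd $j$ and is at most $(j-1)!!$ for even $j$. Hence $\mathbb Ee^{t\operatorname{tr}O}\le e^{t^2/2}$.

Fix $0<b<d$. The function
$$f(H)=\ln\mathbb Ee^{\langle H,O\rangle}-\|H\|_F^2/(2b)$$
tends to $-\infty$ at infinity. By orthogonal invariance, it has a maximizer $H=\operatorname{diag}(h_1,\dots,h_d)$ with $h_i\ge0$. Let $\mathbb E_H$ denote expectation under the law with density proportional to $e^{\langle H,O\rangle}$. Stationarity gives $\mathbb E_HO_{ii}=h_i/b$.

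Differentiating Haar invariance under a rotation of rows $i\ne j$, applied to $O_{ij}e^{\langle H,O\rangle}$, gives
$$\mathbb E_HO_{jj}=h_j\mathbb E_HO_{ij}^2-h_i\mathbb E_HO_{ij}O_{ji}.$$
The tilted law is invariant under transposition. Multiply this identity by $h_j$ and subtract its counterpart with $i,j$ exchanged. The result is
$$\mathbb E_HO_{ij}^2=1/b\qquad\text{whenever }h_i\ne h_j.$$

Suppose $H$ is not scalar. Let $\Pi$ project onto one of its eigenspaces, of dimension $0<k<d$, and put $\Pi_0=\Pi-(k/d)I$. Since the rows of $O$ have unit length,
$$\mathbb E_H\langle\Pi_0,O\Pi_0O^\top\rangle=k-\frac{k(d-k)}b-\frac{k^2}d<0.$$
On the other hand, with $v=\operatorname{vec}(\Pi_0)$ and any $j\ge0$,
$$\mathbb E\big[\langle\Pi_0,O\Pi_0O^\top\rangle\langle H,O\rangle^j\big]=\operatorname{tr}\big[(vv^\top\otimes H^{\otimes j})\,\mathbb EO^{\otimes(j+2)}\big]\ge0,$$
because both factors are positive semidefinite. Summing the exponential series gives a contradiction.

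Thus $H=tI$, and $\max f\le t^2/2-t^2d/(2b)\le0$. Let $b\uparrow d$. $\blacksquare$

In particular, for a Haar $m\times m$ matrix $Q$ and $u\ge0$,
$$\mathbb Ee^{u\operatorname{tr}Q}\le\exp\big(\min\{mu,u^2/2\}\big).\tag{19}$$

We also use a testing bound. Let laws $P_e$ be indexed by the two-element subsets of $[k]$, and suppose that $\chi_e:=\mathbb E_0(dP_e/dP_0)^2\le k$ for some law $P_0$. For any possibly randomized rule $\psi$, two applications of Cauchy–Schwarz give
$$\binom k2^{-1}\sum_eP_e(\psi=e)\le\binom k2^{-1}\sum_e\sqrt{kP_0(\psi=e)}\le\sqrt{\frac2{k-1}}.\tag{20}$$
For $e=\{i,j\}$ with $i<j$, let $\Theta_e(O)$ have $O$ in block $(i,j)$, $O^\top$ in block $(j,i)$, and zeros elsewhere.

**Proof of Theorem 2(i).** Put $\ell=\ln p$, $u=(\sqrt\ell+\ell/m)/16$ and $a^2=u/n\le1/8$. Take
$$\Omega_x=I,\qquad\Omega_y=I+a\Theta_e(O),\tag{21}$$
with $O$ Haar of size $m$. Each nonzero block has squared norm $ma^2\ge\beta^2$, so these models lie in $\mathcal P(r,\beta)$. Let $P_e$ be the mixture over $O$, and let $P_0$ correspond to $a=0$.

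For independent $O,O'$, put $Q=O^\top O'$. A Gaussian integral shows that the $P_0$-expectation of the product of the two single-observation likelihood ratios is
$$(1-a^2)^m\det\big(I-a^2(2I+Q+Q^\top)\big)^{-1/2}\le\exp(a^2\operatorname{tr}Q+8ma^4).$$
Here we used $-\ln(1-x)\le x+x^2$ on $[0,1/2]$. By (19), $n\ge m$ and $a^2\le1/8$,
$$\ln\chi_e\le8mu^2/n+\min\{mu,u^2/2\}\le\min\{2mu,9u^2\}\le\ell.$$
The last step holds because $u\le\max\{\sqrt\ell,\ell/m\}/8$. Now apply (20) with $k=p\ge9$. $\blacksquare$

**Proof of Theorem 2(ii).** Set
$$k=\lfloor\sqrt r\rfloor,\quad g=\lfloor r/k\rfloor-1,\quad d_1=km,\quad d_2=gd_1,\quad\ell=\ln k.$$
Then $k\ge10$, $g\ge k-1\ge\ell$, $d_1\le n$ and $d_2\ge rm/2$. Define
$$u=\min\big\{(\sqrt\ell+\ell/m)/4,\ n^2/d_2\big\},\qquad\omega=\sqrt{u/d_2}.$$

*The models.* For a pair $e\subseteq[k]$, let $P=I_{d_1}+\Theta_e(O)\succeq0$, with $O$ Haar of size $m$. With independent Haar matrices $O_1,\dots,O_g$ of size $d_1$, put
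$$\Lambda=\sqrt{\omega d_1}\,P^{1/2}[O_1,\dots,O_g],\qquad F=\Lambda/(4\sqrt n).$$
Then $FF^\top=\theta P$, where $\theta=\sqrt{ud_2}/(16n)\le1/16$.

In both populations, let the vector $\zeta$ on the first $k$ nodes be standard Gaussian. Given $\zeta$, let the vector on the next $kg$ nodes have law $\mathcal N(F^\top\zeta,I)$ for $x$ and $\mathcal N(F^\top\zeta/2,I/2)$ for $y$. All other coordinates are independent standard Gaussians. On the first $k(g+1)\le r$ nodes,
$$\Omega_x=\begin{pmatrix}I+FF^\top&-F\\-F^\top&I\end{pmatrix},\qquad\Omega_y=\begin{pmatrix}I+FF^\top/2&-F\\-F^\top&2I\end{pmatrix}.$$
Since $\|F\|^2\le1/8$, both spectra lie in $[1/3,3]$. Moreover,
$$\Delta=\operatorname{diag}(-\theta P/2,\ I_{d_2},\ 0).$$
Its only off-diagonal edge is $e$, and each nonzero block has squared norm at least
$$m\theta^2/4=mud_2/(1024n^2).$$
This is at least $\beta^2$ when $c$ is small enough. So every model lies in $\mathcal P(r,\beta)$, and recovering $S$ identifies $e$.

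*Reduction to a Gaussian mean.* Let $Z_x,Z_y\in\mathbb R^{n\times d_1}$ contain the observed values of $\zeta$, and stack $Z_x$ and $Z_y/\sqrt2$ to form $X$. After multiplying the $y$-responses by $\sqrt2$, the remaining informative data are $XF$ plus standard Gaussian noise.

Suppose that we instead observe $Y=\Lambda+Z$, with $Z$ standard Gaussian, and draw $X$ ourselves. When $\|X\|\le4\sqrt n$, those data can be simulated as
$$\frac{XY}{4\sqrt n}+\Big(I-\frac{XX^\top}{16n}\Big)^{1/2}Z',$$
with $Z'$ an independent standard Gaussian matrix. By (F2), $\|X\|>4\sqrt n$ has probability at most $e^{-n/2}$. Up to this probability, it suffices to bound the chance of identifying $e$ from $Y$.

*Second moment.* Let $P_e$ be the mixture law of $Y$. Let $P_0$ have $d=d_1d_2$ independent $\mathcal N(0,1+\omega)$ entries. Put
$$t=\frac{1+\omega}{1+2\omega}\le1,\qquad x=\frac{\omega^2}{1+2\omega},$$
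so that $t^2\omega^2=x(1+x)$. Always $\|\Lambda\|_F^2=\omega d$. With primes denoting an independent draw from the same prior, Gaussian integration gives
$$\chi_e=(1+x)^{d/2}e^{-dx}\,\mathbb Ee^{t\langle\Lambda,\Lambda'\rangle}.$$
Condition on $O,O'$ and apply Lemma 5 to each of the $g$ independent Haar matrices $O_iO_i'^\top$. Since $\operatorname{tr}(PP')=d_1+2\operatorname{tr}Q$ with $Q=O^\top O'$,
$$\mathbb E\big[e^{t\langle\Lambda,\Lambda'\rangle}\mid O,O'\big]\le\exp\Big(\tfrac12t^2\omega^2d_2\operatorname{tr}(PP')\Big)=\exp\Big(\tfrac d2x(1+x)+t^2u\operatorname{tr}Q\Big).$$
Using $\ln(1+x)\le x$, the terms linear in $x$ cancel. Also $dx^2\le d\omega^4=u^2/g$. By (19),
$$\ln\chi_e\le\frac{u^2}{2g}+\min\{mu,u^2/2\}\le\frac\ell8+\frac\ell2\le\ell.$$
By (20), the average success probability in the original problem is at most $\sqrt{2/9}+e^{-5}<1/2$. $\blacksquare$

**Proof of Theorem 2(iii).** Use (21) with $e=\{1,2\}$ and $a^2=\beta^2/m$. For every $O$, the Kullback–Leibler divergence of the data law from $P_0$ is
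$$\frac{nm}2\Big[\frac{2a^2}{1-a^2}+\ln(1-a^2)\Big]\le n\beta^2.$$
Compare the joint law of $O$ and the data with the product of Haar measure and $P_0$. The entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$ and Lemma 5 give, for $t>0$,
$$t\,\mathbb E\langle H,O\rangle\le n\beta^2+t^2/(2m).$$
Optimize over $t$ and use $\Delta^{(12)}/\beta=O/\sqrt m$. $\blacksquare$

**Proof of Theorem 3.** Let $\Sigma_x$ be diagonal, with variance $16$ on nodes $3,4$ and variance $1$ elsewhere. Set
$$\Omega_y=\Omega_x+\sqrt{m/n}\,\Theta_{\{1,2\}}(I_m).$$
Write $B=\hat\Sigma_x-\hat\Sigma_y$ for the difference of the full sample covariances, and put $b=m/\sqrt n$.

For large $n/m$, we have $\|\mathbb EB^{(12)}\|_F\le1.1b$ and $\mathbb E\|B^{(12)}-\mathbb EB^{(12)}\|_F^2\le3b^2$. By Markov's inequality, $\|B^{(12)}\|_F\le7b$ with probability at least $0.9$.

The block $B^{(34)}$ has the law of $16Z_1^\top Z_2/n$, for independent standard Gaussian $2n\times m$ matrices $Z_1,Z_2$. Given $Z_1$, the variable $\|Z_1^\top Z_2\|_F^2$ is at least $\sigma_{\min}(Z_1)^2$ times a $\chi^2_{m^2}$ variable. Hence $\|B^{(34)}\|_F\ge16b$ with probability at least $0.95$, for large $m$ and $n/m$.

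By (F2), both sample covariances on the first four nodes are arbitrarily close to their means in spectral norm when $n/m$ is large. Thus, with probability at least $0.95$, every $A$ supported on $S$ satisfies
$$\langle A,\hat\Sigma_xA\hat\Sigma_y\rangle\ge0.99\|A\|_F^2,\qquad\|(\hat\Sigma_xA\hat\Sigma_y)^{(34)}\|_F\le0.1\|A\|_F.$$

Work on the intersection of these three events. Let $A$ be a stationary point of (5) supported on $S$, and put $t_e=\|A^e\|_F$. Taking the inner product of the stationarity equation with $A$ gives
$$0.99\|A\|_F^2+\sum_{e:\,t_e>0}t_e\rho'(t_e)\le7b\sum_{e\in S}t_e.\tag{22}$$
Since $\rho'\ge0$ and $|S|=2$, this implies $\|A\|_F\le11b$. Stationarity at the zero block $(3,4)$ then requires
$$\lambda_0\ge\|(\hat\Sigma_xA\hat\Sigma_y-B)^{(34)}\|_F\ge16b-1.1b>7b.$$
Substituting $\rho'(t)\ge\lambda_0-\mu t$ into (22) yields $(0.99-\mu)\|A\|_F^2\le0$. As $\mu\le63/64<0.99$, we conclude that $A=0$. $\blacksquare$
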